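\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathcal{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\dA}{\mathrm{d}_{\mathcal{A}}}
\newcommand{\dR}{\mathrm{d}_{\mathcal{R}}}
\newcommand{\dS}{\mathrm{d}_{\Sigma}}
\newcommand{\dX}{\mathrm{d}_{\mathcal{X}^c}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{Density of Hyperbolicity for Robust Domains of Attraction\\ under Full-Rank Ellipsoidal Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

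\begin{document}
\maketitle

\begin{abstract}
In this paper we study when the maximal robust domain of attraction of a state-constrained perturbed polynomial system is itself robust. We assume that the equilibrium is uniformly locally exponentially stable, that the state constraints are bounded and regular, and that the perturbation ranges over a Euclidean ball and enters affinely, with full rank away from the equilibrium. We first prove a dichotomy. Either the boundary of the domain is hyperbolic, meaning that it repels at an exponential rate, and then the domain depends on the system in a Lipschitz way; or an increase of the perturbation amplitude by $\eps$ moves the boundary by at least a multiple of $\sqrt\eps$. Our main result is that, in every dimension, hyperbolicity is $C^1$-open and $C^2$-dense among such polynomial systems of unrestricted degree. In dimension at most four it holds for every such system at all amplitudes outside a relatively closed null set. For hyperbolic systems, the semi-definite program derived from Zubov's equation has feasible solutions of order $k$ that certify the whole domain except for a boundary layer whose width is a negative power of $k$.
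\end{abstract}

\section{Introduction}
The maximal robust domain of attraction consists of the states from which every perturbed trajectory respects a state constraint and converges to an equilibrium. It serves as a safety guarantee. Since the model and the perturbation bound are never known exactly, one needs to know whether a small error in them causes a comparably small error in the domain. Numerical methods raise the same question, because they certify the domain only with some margin.

The domain can be described by a generalized Zubov equation \cite{CGW,GZ}. Xue, Wang, Zhan, Wang and She \cite{Xue} relaxed this equation to a single semi-definite program, and showed that the program has solutions whose sub-level sets converge in measure to the interior of the domain. Jones and Peet \cite{JP} obtained convergence in volume for unperturbed systems. These results do not quantify how close to the boundary a certificate can get.

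Existing results on the stability of such sets fall into two groups. Those in the first group are conditional. For unperturbed systems, the description of the boundary in \cite{CHW} and the continuity theorem in \cite{FH} assume dynamics of Morse--Smale type on the boundary. For maps with bounded noise, Kourliouros et al.\ \cite{KLR} proved that a minimal invariant set persists if its boundary is $C^2$ and its normal bundle is normally hyperbolic for an associated boundary map. Gr\"une \cite{Gr} relates rates of attraction to robustness under perturbation and discretization. Hypotheses of this kind cannot be presumed typical: for unperturbed systems, uniformly hyperbolic dynamics is not dense \cite{Ne}. The results in the second group concern typical systems. Under an inner-pair condition, control sets vary continuously at all but countably many amplitudes \cite{CK}, but this gives neither a modulus of continuity nor an open set of good systems. A generic stability and bifurcation theory exists on surfaces \cite{Da,HY}. We know of no result that gives an open and dense set of systems with Lipschitz stable domains in higher dimensions.

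In this paper we prove such a result, for perturbations that range over a ball and act in all directions away from the equilibrium. We call a system hyperbolic if the trajectories on the boundary of its domain expand the normal direction exponentially. The boundary may have corners, and nothing is required of the dynamics along it. Under Assumption~\ref{ass}, our contributions are the following.
\begin{enumerate}
\item Hyperbolicity is $C^1$-open. It is equivalent to Lipschitz dependence of the domain on the system, and to a worst-case convergence time that is logarithmic in the distance to the boundary (Theorem~\ref{thm:dich}).
\item In every dimension, every system becomes hyperbolic when its perturbation gain is multiplied by a suitable polynomial that is arbitrarily $C^2$-close to one (Theorem~\ref{thm:dense}). This is the main result. The degree of the multiplier is not controlled.
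\item In dimension at most four, almost every constant multiplier will do for a polynomial system, so the degree need not be raised (Theorem~\ref{thm:ae}).
\item For hyperbolic polynomial systems, the program of \cite{Xue} has feasible solutions that converge to the domain at a polynomial rate, uniformly up to the boundary (Theorem~\ref{thm:sdp}).
\end{enumerate}

Several ideas come from elsewhere. Lemma~\ref{lem:balls} is a form of the interior sphere property of attainable sets \cite{CF}, and the lift of boundary dynamics to normal vectors appears in \cite{KLR}. The density proof borrows from Aubry--Mather theory the Lipschitz graph property \cite{Mat}, the use of $C^{1,1}$ functions \cite{Be}, and Ma\~n\'e's device of adding a potential that vanishes on an invariant set \cite{Man}. The dimension count in Theorem~\ref{thm:ae} is in the spirit of \cite{FFR}. The new difficulty is that modifying the system moves the boundary and can expose recurrent trajectories that were not on it before. We construct a modification under which all of these are expanding.

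Section~\ref{sec:pre} sets up the problem and studies boundary trajectories. Section~\ref{sec:main} proves the four theorems. Section~\ref{sec:ex} gives an example and discusses the assumptions, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}
Subsection~\ref{sub:rda} introduces the systems and their domains, and Subsection~\ref{sub:bt} describes the trajectories that lie on the boundary.

We write $|\cdot|$ for the Euclidean norm, $B(y,r)$ for an open ball, and $B_r=B(0,r)$. The distance to a set $Y$ is $\mathrm{d}_Y$, and $\vol$ is Lebesgue measure. A map is $C^{1,1}$ if its derivative is Lipschitz. The letters $c$ and $C$ denote small and large positive constants that may change from line to line.

\subsection{Robust Domains of Attraction}\label{sub:rda}
Let $n\ge2$. As in \cite{Xue}, the state constraint is a bounded set $\X=\{x\in\mathbb{R}^n\mid h_j(x)<1,\ j=1,\dots,J\}$, where the $h_j$ are nonnegative polynomials vanishing at the origin. We require it to be \emph{regular}: $\nabla h_j\neq0$ wherever $h_j=1$. Then each point of $\partial\X$ lies on the boundary of a ball of fixed radius disjoint from $\X$, and
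\begin{equation}\label{eq:reg}
1-h_j\ge c\,\dX\quad\text{on }\X .
\end{equation}
Fix a closed ball $B$ about the origin that contains $\overline\X$ in its interior. We consider
\begin{equation}\label{eq:sys}
\dot x=f(x)+G(x)d(t),\qquad d(t)\in D=\{d\in\mathbb{R}^m\mid |d|\le1\},
\end{equation}
with measurable inputs $d(\cdot)$. A \emph{system} is a pair $S=(f,G)$ of $C^{1,1}$ maps on $B$. Our interest is in polynomial systems, but the larger class is needed in one proof. Trajectories are followed as long as they remain in $B$.

Put $F(x)=f(x)+G(x)D$ and $Q=GG^\top$. An \emph{$\eps$-trajectory} is an absolutely continuous curve $z$ whose velocity is almost everywhere within $\eps$ of $F(z)$. Every trajectory of another system $\tilde S$ is an $\eps$-trajectory of $S$ with $\eps=\|\tilde S-S\|_0:=\max_B(|\tilde f-f|+\|\tilde G-G\|)$.

\begin{assumption}\label{ass}
A system is called \emph{admissible} if it has the following two properties.
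\begin{enumerate}
\item[(1)] $f(0)=0$, $G(0)=0$, and $|x(t)|\le Ce^{-ct}|x(0)|$ for all trajectories that start near the origin.
\item[(2)] $G(x)$ has rank $n$ for every $x\in B\setminus\{0\}$.
\end{enumerate}
\end{assumption}

\begin{remark}\label{rem:model}
Condition (1) is the stability assumption of \cite{Xue}. The form \eqref{eq:sys} and condition (2) are additional. They hold, with $Q(x)=\rho^2|x|^2I$, for the norm-bounded uncertainty model $\dot x=f(x)+\rho\Delta(t)x$, where $\rho>0$ and the matrix $\Delta(t)$ has Frobenius norm at most one.
\end{remark}

\begin{definition}
The \emph{maximal robust domain of attraction} $\R=\R(S)$ is the set of points from which every trajectory stays in $\X$ and tends to the origin. Its complement in $\mathbb{R}^n$ is $\A=\A(S)$.
\end{definition}

The following facts are standard and use only condition (1).

\begin{lemma}\label{lem:basic}
For every sufficiently small $r>0$ the following hold.
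\begin{enumerate}
\item[(a)] Every system $\tilde S$ that vanishes at the origin and is sufficiently $C^1$-close to $S$ satisfies condition (1), and $B_{2r}\subset\R(\tilde S)$.
\item[(b)] $\R$ is open and connected, $\R$ and $\overline\R$ are forward invariant, and $\A$ is backward invariant.
\item[(c)] For each compact $K\subset\R$ there are $T,\eps>0$ such that every $\eps$-trajectory from $K$ enters $B_r$ by time $T$ and satisfies $\dA\ge\eps$ until then.
\item[(d)] From each $y\in\partial\R$ there is a trajectory that stays in $\partial\R$ forever, or until it reaches $\partial\X$ (possibly at time zero).
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Choose $T$ such that $|x(T)|\le|x(0)|/4$ near the origin. The right-hand sides of $S$ and $\tilde S$ differ by at most $C\|\tilde S-S\|_{C^1}|x|$. By Gronwall's inequality, trajectories of $\tilde S$ that start in a fixed small ball satisfy $|x(t)|\le C|x(0)|$ on $[0,T]$ and $|x(T)|\le|x(0)|/2$. Now iterate.

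(b), (c) The invariance of $\R$ and $\A$ follows from the definition, and that of $\overline\R$ from continuous dependence on the initial state. Trajectories join every point of $\R$ to $B_r$, so $\R$ is connected. Let $z_k$ be $\eps_k$-trajectories with $\eps_k\to0$ and $z_k(0)\to x\in\R$. Since $F$ has compact convex values, a subsequence converges locally uniformly to a trajectory from $x$ \cite{AC}. The limit enters $B_r$ without leaving $\X$, and hence so does $z_k$ for large $k$. Thus $\R$ is open. The limit then keeps a positive distance from $\A$ until it has entered $B_r$, and (c) follows by contradiction.

(d) Some trajectory from $y$ meets $\partial\X$ or fails to converge. Up to the first time at which it meets $\partial\X$, it lies in $\A$. By (b) it also lies in $\overline\R$.
\end{proof}

From now on $S$ is admissible and $r$ is fixed. The constants in the rest of this section depend only on $\X$, $B$, $r$, an upper bound for the $C^{1,1}$ norm of $S$, and a positive lower bound for $Q$ on $B\setminus B_{r/2}$.

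\begin{lemma}\label{lem:shell}
The interior of $\overline\R$ is $\R$. Moreover, for $0<s\le c$:
\begin{enumerate}
\item[(a)] $\vol\{x\in\R\mid\dA(x)<s\}\le Cs$;
\item[(b)] if $\tilde S$ is admissible, $\|\tilde S-S\|_0\le c$, and every point of $\partial\R$ is within $s$ of $\A(\tilde S)$, then $\dR\le Cs$ on $\R(\tilde S)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Phi_t$ be the flow of $f$, let $y\in\overline\X\setminus B_r$, and let $\tau$ be small. If $e$ is affine on $[0,\tau]$ and $|e|\le c\tau$, the curve $z(t)=\Phi_{t-\tau}(y)+e(t)$ satisfies $|\dot z-\tilde f(z)|\le Cc$. The set $\tilde F(z)$ contains a ball of fixed radius about $\tilde f(z)$. So, for small $c$, both $S$ and $\tilde S$ can steer any point of $B(\Phi_{-\tau}(y),c\tau)$ to any point of $B(y,c\tau)$.

For $y\in\partial\R$ it follows that $\Phi_{-\tau}(y)$ is interior to $\A$. Letting $\tau\to0$ proves the first assertion. It also follows that $\dA\ge c\tau$ on $\Phi_\tau(\R)$. This subset of $\R$ has volume at least $(1-C\tau)\vol\R$, which gives (a).

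For (b), take $\tau=2s/c$. Then $\Phi_{-\tau}(\partial\R)\subset\A(\tilde S)$. The connected set $\R(\tilde S)$ contains the origin and misses the boundary of the open set $\Phi_{-\tau}(\R)\ni0$. Hence $\R(\tilde S)\subset\Phi_{-\tau}(\R)$, and $\dR\le C\tau$ on this set.
\end{proof}

\subsection{Boundary Trajectories}\label{sub:bt}
A \emph{boundary trajectory} is a trajectory in $\partial\R$ defined on a nondegenerate interval. It is \emph{complete} if that interval is $\mathbb{R}$. Define
\[
H(x,p)=\max_{v\in F(x)}\ip pv=\ip p{f(x)}+|G(x)^\top p|,\qquad a(x,\nu)=\ip\nu{H_x(x,\nu)}\quad(|\nu|=1).
\]

\begin{lemma}\label{lem:pmp}
Every boundary trajectory $x$ has a covector $p(t)\neq0$, unique up to a positive constant factor, such that
\begin{equation}\label{eq:ham}
\dot x=H_p(x,p),\qquad\dot p=-H_x(x,p).
\end{equation}
The unit vector $\nu=p/|p|$ is a positive multiple of $Q(x)^{-1}(\dot x-f(x))$, and
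\begin{equation}\label{eq:lift}
\dot x=H_p(x,\nu),\qquad\dot\nu=-H_x(x,\nu)+a(x,\nu)\nu,\qquad\tfrac{d}{dt}\log|p|=-a(x,\nu).
\end{equation}
\end{lemma}
\begin{proof}
For $t_0<t_1$, the set attainable from $x(t_0)$ in time $t_1-t_0$ lies in $\overline\R$. By Lemma~\ref{lem:shell}, $x(t_1)$ is on its boundary. The maximum principle for boundary points of attainable sets \cite[Chapter 4]{LM} gives a nonzero solution $p$ of the adjoint equation with $\ip p{\dot x}=H(x,p)$ almost everywhere. Since $G^\top p\ne0$, the input is $G^\top p/|G^\top p|$. This gives \eqref{eq:ham} and $\dot x-f=Qp/|G^\top p|$. The rest follows from the homogeneity of $H$ in $p$.
\end{proof}

Along a boundary trajectory we abbreviate $a(x(t),\nu(t))$ to $a$. The next lemma identifies $a$ as the rate at which a small normal displacement grows under the worst perturbation.

\begin{lemma}\label{lem:steer}
There are $c_0,C_0>0$ with the following properties. Let $x$ be a boundary trajectory, let $0\le\eps\le c_0$, and let $s$ be a real Lipschitz function with $|s|+|\dot s|\le c_0$.
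\begin{enumerate}
\item[(a)] If $\dot s-as\ge C_0(s^2+\dot s^2+\eps)$, then $x-s\nu$ is a trajectory of every $\tilde S$ with $\|\tilde S-S\|_0\le\eps$.
\item[(b)] If $\dot s-as\ge C_0(s^2+\dot s^2)-c_0\eps$, then $x-s\nu$ is a trajectory of $(f,(1+\eps)G)$.
\item[(c)] If $x$ is defined on $[t,t+1]$, $|\xi|,|\zeta|\le c_0$, and
\[
\ip{p(t+1)}\zeta\le\ip{p(t)}\xi-C_0|p(t)|(|\xi|^2+|\zeta|^2),
\]
then $S$ can steer $x(t)+\xi$ to $x(t+1)+\zeta$.
\end{enumerate}
We take $c_0<r$, so that the curves $x-s\nu$ avoid $B_r$.
\end{lemma}
\begin{proof}
Put $\ell(z,v)=\ip{v-f(z)}{Q(z)^{-1}(v-f(z))}$, so that $v\in F(z)$ exactly when $\ell(z,v)\le1$. At $(x,\dot x)$ we have $Q^{-1}(\dot x-f)=p/|G^\top p|$, and therefore
\[
\ell=1,\qquad\ell_v=\frac{2p}{|G^\top p|},\qquad\ell_z=-\frac{2H_x(x,p)}{|G^\top p|}=\frac{2\dot p}{|G^\top p|}.
\]
For a Lipschitz curve $e$ with $|e|+|\dot e|$ small, Taylor's formula gives
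\begin{equation}\label{eq:taylor}
\ell(x+e,\dot x+\dot e)=1+\frac2{|G^\top p|}\frac d{dt}\ip pe+O(|e|^2+|\dot e|^2).
\end{equation}
For $e=-s\nu$ we have $\frac d{dt}\ip pe=-|p|(\dot s-as)$, and $|G^\top p|$ is comparable to $|p|$. Part (a) follows because replacing $S$ by $\tilde S$ changes $\ell$ by $O(\eps)$. Part (b) follows because the velocities of $(f,(1+\eps)G)$ are those with $\ell\le(1+\eps)^2$.

For (c), interpolate affinely from $\xi$ to $\zeta$, and add the multiple of $p$, vanishing at both ends, that makes $\ip pe$ affine in time. On $[t,t+1]$ we have $|\dot p|\le C|p|$. Hence $|e|+|\dot e|\le C(|\xi|+|\zeta|)$, and \eqref{eq:taylor} gives $\ell\le1$ when $C_0$ is large.
\end{proof}

Let $\Sigma$ be the compact set of endpoints $x(1)$ of boundary trajectories defined on $[0,1]$. It contains every complete boundary trajectory.

\begin{lemma}\label{lem:balls}
There is $r_0>0$ with the following properties.
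\begin{enumerate}
\item[(a)] Every $y\in\partial\R$ lies on the boundary of an open ball of radius $r_0$ contained in $\A$.
\item[(b)] If $y=x(1)\in\Sigma$ and $\nu=\nu(1)$, then $B(y-r_0\nu,r_0)\subset\R$ and $B(y+r_0\nu,r_0)\subset\A$.
\end{enumerate}
In particular $\nu$ depends only on $y\in\Sigma$, and we denote it by $\nu_y$. For $y,y'\in\Sigma$,
\begin{equation}\label{eq:whit}
|\ip{\nu_y}{y'-y}|\le\frac{|y'-y|^2}{2r_0},\qquad|\nu_y-\nu_{y'}|\le\frac{|y-y'|}{r_0}.
\end{equation}
\end{lemma}
\begin{proof}
(a) Take the trajectory of Lemma~\ref{lem:basic}(d). If it lasts for a unit of time, Lemma~\ref{lem:steer}(c) with $\zeta=0$ shows that $y+\xi\in\A$ whenever $\ip{\nu(0)}\xi\ge C|\xi|^2$. This inequality defines a ball. Otherwise the trajectory reaches $\partial\X$ before time one. The flow map $\Psi$ of its input satisfies $\Psi(y+\xi)=\Psi(y)+M\xi+O(|\xi|^2)$, with $M$ and $M^{-1}$ uniformly bounded. Let $\omega$ be the unit vector from $\Psi(y)$ towards the center of an exterior ball of $\X$. If $\ip{M^\top\omega}\xi\ge C|\xi|^2$, then $\Psi(y+\xi)\notin\X$, so $y+\xi\in\A$.

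(b) Lemma~\ref{lem:steer}(c) with $\xi=0$ shows that $y+\zeta\in\overline\R$ whenever $\ip\nu\zeta\le-C|\zeta|^2$. With Lemma~\ref{lem:shell} this gives the first ball. The ball in (a) is disjoint from it and touches it at $y$, so its center is $y+r_0\nu$.

The first inequality in \eqref{eq:whit} says that $y'$ is in neither ball at $y$. Each interior ball is disjoint from each exterior ball, so $|y-y'\pm r_0(\nu_y+\nu_{y'})|^2\ge4r_0^2$ for both signs. Adding these two inequalities gives the second one.
\end{proof}

\section{Hyperbolicity of Robust Domains of Attraction}\label{sec:main}
Subsection~\ref{sub:dich} defines hyperbolicity and shows that it characterizes the stable domains. Subsection~\ref{sub:dense} proves density, and Subsection~\ref{sub:ae} treats the dependence on the amplitude. Subsection~\ref{sub:sdp} returns to the semi-definite program.

\subsection{A Dichotomy}\label{sub:dich}
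\begin{definition}
An admissible system is \emph{hyperbolic} if there are $\lambda,C>0$ such that every boundary trajectory on an interval $[0,T]$ satisfies $\int_0^Ta\,dt\ge\lambda T-C$.
\end{definition}

Let $\Omega$ be the set of pairs $(x(0),\nu(0))$ of complete boundary trajectories. It is compact, possibly empty, and \eqref{eq:lift} defines a flow on it.

\begin{lemma}\label{lem:meas}
\begin{enumerate}
\item[(a)] Every invariant probability measure $\mu$ on $\Omega$ satisfies $\int a\,d\mu\ge0$.
\item[(b)] If $S$ is not hyperbolic, then some ergodic $\mu$ has $\int a\,d\mu=0$, and some complete boundary trajectory satisfies
\begin{equation}\label{eq:E}
E(t):=\exp\int_0^ta=\frac{|p(0)|}{|p(t)|}\le1\qquad\text{for all }t\ge0.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Otherwise Birkhoff's theorem gives $\gamma>0$ and a complete boundary trajectory along which $\int_0^t(a+\gamma)$ is bounded above for $t\ge0$. Put $s(t)=\sigma\exp\int_0^t(a+\gamma)$. Then $\dot s-as=\gamma s$, so for small $\sigma>0$ the curve $x-s\nu$ is a trajectory of $S$ by Lemma~\ref{lem:steer}(a). It starts in $\R$, by Lemma~\ref{lem:balls}(b), and never enters $B_r$. This is impossible.

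(b) There are boundary trajectories with $\int_0^{T_k}a<T_k/k-k$, and necessarily $T_k\to\infty$. A weak limit of the time averages along their lifts $(x,\nu)$ is an invariant probability measure on $\Omega$ with $\int a\,d\mu\le0$. Ergodic decomposition and (a) give the first claim. If the second claim failed, each point of $\Omega$ would have a time $t>0$ with $\int_0^ta>0$. By compactness, these times could be chosen bounded and these integrals bounded away from zero. By concatenation, $\int_0^ta\ge ct-C$ on all of $\Omega$, which contradicts $\int a\,d\mu=0$.
\end{proof}

\begin{theorem}\label{thm:dich}
Let $S$ be admissible. If $S$ is hyperbolic, there are $C,\eps_0>0$ such that the following hold.
\begin{enumerate}
\item[(i)] If $0\le\eps\le\eps_0$ and $\dA(x)>C\eps$, then every $\eps$-trajectory from $x$ enters $B_r$ by time $C(1+|\log\dA(x)|)$, and satisfies $\dA\ge\dA(x)/C$ until then.
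\item[(ii)] Every admissible $\tilde S$ that is sufficiently $C^1$-close to $S$ is hyperbolic, and with $\eps=\|\tilde S-S\|_0$,
\begin{equation}\label{eq:lip}
\{\dA>C\eps\}\subset\R(\tilde S)\subset\{\dR\le C\eps\}.
\end{equation}
\end{enumerate}
If $S$ is not hyperbolic, there are $c,C>0$ and, for every small $\sigma>0$, a point $x_\sigma$ with $\dA(x_\sigma)=\sigma$ such that the following hold.
\begin{enumerate}
\item[(iii)] Some trajectory from $x_\sigma$ stays outside $B_r$ for a time $c/\sigma$.
\item[(iv)] $x_\sigma\notin\R(f,(1+C\sigma^2)G)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $z$ be an $\eps$-trajectory in $\R$ and put $\beta(t)=\dA(z(t))$. Let $y$ be a nearest point of $\A$ to $z(t)$, and let $\omega=(y-z(t))/\beta(t)$. Backward invariance of $\A$ gives $H(y,\omega)\le0$. The function $|z(\cdot)-y|$ touches $\beta$ from above at $t$. So for almost every $t$,
\[
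\dot\beta=-\ip\omega{\dot z}\ge H(y,\omega)-H(z,\omega)-\eps .
\]
Let $0<\theta\le1$ be small. It follows that $\frac d{dt}\log\beta\ge-L$ whenever $\beta>\eps/\theta$, with $L$ independent of $\theta$. It also follows that
\begin{equation}\label{eq:grow}
\tfrac d{dt}\log\beta\ge a(z,\omega)-C\theta\qquad\text{whenever }\eps/\theta<\beta\le\theta.
\end{equation}

Choose $T>1$ such that $\int_1^Ta\ge L+1$ along all boundary trajectories on $[0,T]$. We claim that, for small $\theta$, if $\eps/\theta<\beta\le\theta$ throughout $[0,T]$, then $\beta(T)\ge2\beta(0)$. Suppose not, and take counterexamples $z_k$ with $\theta_k\to0$. A subsequence converges uniformly to a boundary trajectory $x$. Fix $t\in[1,T]$, so that $y_k\to x(t)\in\Sigma$. The ball $B(z_k(t),\beta_k(t))$ lies in $\R$ and touches $y_k$, so the exterior ball at $y_k$ is $B(y_k+r_0\omega_k,r_0)$. It is disjoint from the interior ball at $x(t)$, and therefore $\omega_k\to\nu(t)$. Fatou's lemma and \eqref{eq:grow} give
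\[
\liminf_k\log\frac{\beta_k(T)}{\beta_k(0)}\ge-L+\int_1^Ta\ge1>\log2 .
\]
This contradiction proves the claim.

Fix such a $\theta$ and let $\beta(0)>e^{LT}\eps/\theta$. Then $\beta\ge e^{-LT}\beta(0)>\eps/\theta$ on $[0,T]$, and $\beta$ either reaches $\theta$ or has doubled at time $T$. By repetition, $z$ reaches the compact set $\{\dA\ge\theta\}$ by time $C(1+|\log\beta(0)|)$, with $\beta\ge e^{-LT}\beta(0)$ on the way. Lemma~\ref{lem:basic}(c) completes the proof of (i).

(ii) The first inclusion follows from (i) and Lemma~\ref{lem:basic}(a). For the second, let $y\in\partial\R$ and take the trajectory $x$ of Lemma~\ref{lem:basic}(d), of duration $T\in[0,\infty]$. If $T=0$, then $y\in\A(\tilde S)$. Otherwise put
\[
s(t)=-2C_0\eps\int_t^T\exp\Big(-\int_t^ua\Big)\,du .
\]
Then $\dot s-as=2C_0\eps$, and hyperbolicity gives $|s|+|\dot s|\le C\eps$. For small $\eps$, Lemma~\ref{lem:steer}(a) shows that $x-s\nu$ is a trajectory of $\tilde S$. It either ends at $x(T)\in\partial\X$ or avoids $B_r$ forever. So $y$ is within $C\eps$ of $\A(\tilde S)$, and Lemma~\ref{lem:shell}(b) gives the inclusion.

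Now choose $T$ such that $\int_0^Ta\ge2$ along all boundary trajectories of $S$ on $[0,T]$. Suppose that $S_k\to S$ in $C^1$ and that each $S_k$ has a boundary trajectory on $[0,T]$ whose integral is less than one. By \eqref{eq:lip}, $\partial\R(S_k)$ lies within $C\|S_k-S\|_0$ of $\partial\R$. The right-hand sides of \eqref{eq:lift} converge uniformly near $\partial\R$. A subsequence of the lifts therefore converges to the lift of a boundary trajectory of $S$ whose integral is at most one, which is impossible. So for $\tilde S$ near $S$ every such integral is at least one, and $\tilde S$ is hyperbolic.

(iii) Take a trajectory satisfying \eqref{eq:E} and put $x_\sigma=x(0)-\sigma\nu(0)$. Lemma~\ref{lem:balls}(b) gives $\dA(x_\sigma)=\sigma$. Let
\begin{equation}\label{eq:slow}
s(t)=\sigma E(t)(1+C_1\sigma t),\qquad0\le t\le1/(C_1\sigma).
\end{equation}
Then $\dot s-as=C_1\sigma^2E$. If $C_1\sigma\le1$, then $s^2+\dot s^2\le C\sigma^2E$, with $C$ independent of $C_1$. For a large constant $C_1$ and small $\sigma$, Lemma~\ref{lem:steer}(a) shows that $x-s\nu$ is a trajectory of $S$.

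(iv) By Lemma~\ref{lem:steer}(b) there is $c_1>0$ such that, for small $\eps$,
\begin{equation}\label{eq:root}
\dot s=as,\ \ |s|\le c_1\sqrt\eps\quad\Longrightarrow\quad x-s\nu\text{ is a trajectory of }(f,(1+\eps)G).
\end{equation}
Apply this on $[0,\infty)$ with $s=\sigma E$ and $\eps=\sigma^2/c_1^2$.
\end{proof}

Since (iii) excludes (i) and (iv) excludes \eqref{eq:lip}, each of (i) and \eqref{eq:lip} is equivalent to hyperbolicity.

\subsection{Density of Hyperbolicity}\label{sub:dense}
By Lemma~\ref{lem:meas}, it suffices to make the averages of $a$ positive. The natural attempt is to let the perturbation gain increase across the boundary. This raises $a$ on the old boundary trajectories, but it also moves the boundary, and the new boundary could carry new measures of average zero. We therefore add a second, larger term that weakens the perturbation away from $\Sigma$. A new recurrent boundary trajectory must overcome this loss, and we show that it can do so only by being expanding.

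\begin{theorem}\label{thm:dense}
Let $(f,G)$ be admissible and let $\kappa>0$. There is a polynomial $g$ with $\|g-1\|_{C^2(B)}<\kappa$ such that $(f,gG)$ is admissible and hyperbolic. Consequently, for every $n$, hyperbolicity is $C^1$-open and $C^2$-dense among admissible polynomial systems of unrestricted degree.
\end{theorem}
\begin{proof}
If $\Sigma$ is empty, all boundary trajectories are shorter than one and $S=(f,G)$ is already hyperbolic. Assume that $\Sigma\ne\emptyset$.

\emph{Step 1: the modified system.} The inequalities \eqref{eq:whit} are the compatibility conditions of the $C^{1,1}$ Whitney extension theorem \cite[Chapter VI, Theorem 4]{St}. So there is $\varphi\in C^{1,1}(\mathbb{R}^n)$ with $\varphi(y)=0$ and $\nabla\varphi(y)=\nu_y$ for $y\in\Sigma$.

Let $\hat{\mathrm d}$ be a regularized distance to $\Sigma$ \cite[Chapter VI, Theorem 2]{St}. It is comparable to $\dS$, and off $\Sigma$ it is smooth with $|\nabla\hat{\mathrm d}|\le C$ and $|\nabla^2\hat{\mathrm d}|\le C/\dS$. Let $\chi$ be smooth and nondecreasing on $[0,\infty)$, with $\chi(t)=t^2$ on $[0,1]$ and $\chi$ constant on $[2,\infty)$. For $0<b\le1$ put $\psi=b^2\chi(\hat{\mathrm d}/b)$. Then
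\[
c\min(\dS,b)^2\le\psi\le C\min(\dS,b)^2,\qquad|\nabla\psi|\le C\min(\dS,b),\qquad\|\psi\|_{C^{1,1}}\le C .
\]
For small $\eta>0$ define
\[
w=\eta(\psi-b^3\varphi),\qquad S_1=(f,(1-w)G).
\]
Objects belonging to $S_1$ carry the index $1$. \emph{All constants $c,C$ in this proof are independent of $b$ and $\eta$.} On $B$ we have
\begin{equation}\label{eq:w}
|w|\le C\eta b^2,\qquad|\nabla w|\le C\eta b,\qquad\|w\|_{C^{1,1}}\le C\eta .
\end{equation}
For small $\eta$, the system $S_1$ is admissible, and Section~\ref{sec:pre} applies to it with uniform constants. In particular, one radius $r_0$ serves in Lemma~\ref{lem:balls} for $S$ and all these $S_1$.

\emph{Step 2: $\R\subset\R_1$ and $\Sigma\subset\partial\R_1$.} Let $Y$ be the set of points of $B$ that lie in none of the balls $B(y+r_0\nu_y,r_0)$, $y\in\Sigma$. Let $z\in Y$ and let $y$ be a nearest point of $\Sigma$. Then $\ip{\nu_y}{z-y}\le\dS(z)^2/(2r_0)$. Hence $\varphi(z)\le C\dS(z)^2\le Cb^{-2}\psi(z)$. Also, $z$ is within $\dS(z)^2/r_0$ of the ball $B(y-r_0\nu_y,r_0)\subset\R$. For small $b$ we conclude that
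\begin{equation}\label{eq:Y}
w\ge\tfrac12\eta\psi\quad\text{and}\quad\dR\le\dS^2/r_0\qquad\text{on }Y .
\end{equation}

Since $\overline\R\subset Y$, we have $F_1\subset F$ on $\overline\R$. A trajectory of $S_1$ from $\R$ is thus a trajectory of $S$ as long as it stays in $\overline\R$. It cannot reach $\partial\R$, so it stays in $\R$ and converges to the origin. This proves $\R\subset\R_1$.

Let $y\in\Sigma$. The trajectory of Lemma~\ref{lem:basic}(d) from $y$ extends a boundary trajectory of length one, so it stays in $\Sigma$. There $w=0$, so it is also a trajectory of $S_1$, and $y\in\A_1$. Hence $\Sigma\subset\partial\R_1$. The exterior ball of $\R_1$ at $y$ is disjoint from $B(y-r_0\nu_y,r_0)\subset\R_1$, so it equals $B(y+r_0\nu_y,r_0)$. Therefore $\overline{\R_1}\subset Y$.

\emph{Step 3: the boundary moves very little.} From any $y\in\partial\R$, the trajectory of Lemma~\ref{lem:basic}(d) reaches $\Sigma\cup\partial\X\subset\A_1$ by time one. Solve $S_1$ backwards from the point reached, with the same input. By \eqref{eq:w} and Gronwall's inequality, this produces a point of $\A_1$ within $C\eta b^2$ of $y$. Lemma~\ref{lem:shell}(b) gives $\dR\le C\eta b^2$ on $\overline{\R_1}$. Together with \eqref{eq:Y}, this yields $\dR\le C\min(\dS,b)^2\le C\psi$ there. Thus
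\begin{equation}\label{eq:key}
\dR\le C\eta b^2\quad\text{and}\quad w\ge c\eta\,\dR\qquad\text{on }\overline{\R_1}.
\end{equation}

\emph{Step 4: a differential inequality.} Let $z$ be a boundary trajectory of $S_1$, with unit covector $\nu$, and put $\beta(t)=\dR(z(t))$. Consider a time at which $\beta$ is positive and differentiable. Let $y$ be a nearest point of $\overline\R$ and let $\omega=(z-y)/\beta$. Then $\dot\beta=\ip\omega{\dot z}$, and forward invariance of $\overline\R$ under $S$ gives $H(y,\omega)\le0$.

Write $U(\omega)=G(z)^\top\omega/|G(z)^\top\omega|$, so that $\dot z=f+(1-w)G\,U(\nu)$. Then
\[
\ip\omega{\dot z}=H(z,\omega)-w|G^\top\omega|-\tfrac12(1-w)|G^\top\omega|\,|U(\omega)-U(\nu)|^2 .
\]
By the rank condition, $|G^\top\omega|\ge c$ and $|U(\omega)-U(\nu)|\ge c|\omega-\nu|$. Moreover,
\[
H(z,\omega)\le H(z,\omega)-H(y,\omega)\le\beta a(z,\omega)+C\beta^2\le\beta a(z,\nu)+C\beta|\omega-\nu|+C\beta^2 .
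\]
Young's inequality absorbs $C\beta|\omega-\nu|$ into the negative quadratic term, at the cost of another $C\beta^2$. Hence
\[
\dot\beta\le\beta a(z,\nu)+C\beta^2-cw .
\]
By \eqref{eq:w}, $|a-a_1|\le C\eta b$. Using \eqref{eq:key} we get $\dot\beta\le(a_1+C\eta b-c\eta)\beta$. We now fix $b$ small enough that $\gamma:=c\eta-C\eta b>0$. Then
\begin{equation}\label{eq:beta}
\dot\beta\le(a_1(z,\nu)-\gamma)\beta\qquad\text{almost everywhere on }\{\beta>0\}.
\end{equation}
In particular, if $\beta$ vanishes at some time, it vanishes at all later times.

\emph{Step 5: $S_1$ is hyperbolic.} Let $\mu$ be an ergodic measure on $\Omega_1$. By Lemma~\ref{lem:meas}(b), it suffices to show that $\int a_1\,d\mu>0$.

Suppose first that $\mu\{\dR>0\}>0$. Choose a recurrent, Birkhoff generic orbit with $\beta(0)>0$, and times $t_k\to\infty$ with $\beta(t_k)\to\beta(0)$. Then $\beta>0$ on $[0,\infty)$. Integrating \eqref{eq:beta} gives
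\[
\int a_1\,d\mu=\lim_k\frac1{t_k}\int_0^{t_k}a_1\ge\gamma+\lim_k\frac1{t_k}\log\frac{\beta(t_k)}{\beta(0)}=\gamma>0 .
\]

Otherwise every orbit in the support of $\mu$ lies over $\overline\R\cap\A_1\subset\partial\R$. Since $F_1\subset F$ there, it is a complete boundary trajectory of $S$, and so it lies in $\Sigma$. At $z\in\Sigma$ we have $w=0$ and $\nabla w=-\eta b^3\nu_z$. By Lemma~\ref{lem:pmp} the velocity determines the unit covector, so the lifts for $S$ and $S_1$ coincide and equal $(z,\nu_z)$. Thus $\mu$ is also an invariant measure on $\Omega$, and on its support
\[
a_1=a-|G^\top\nu|\ip\nu{\nabla w}=a+\eta b^3|G^\top\nu| .
\]
Lemma~\ref{lem:meas}(a) gives $\int a_1\,d\mu\ge c\eta b^3>0$.

\emph{Step 6: polynomial approximation.} Mollify $1-w$, and approximate the result in $C^2(B)$ by a polynomial. This gives polynomials $g$ that are arbitrarily $C^1$-close to $1-w$ and satisfy $\|g-1\|_{C^2(B)}\le C\eta$. By Lemma~\ref{lem:basic}(a) and Theorem~\ref{thm:dich}(ii), applied to $S_1$, the system $(f,gG)$ is admissible and hyperbolic once $g$ is close enough. Finally take $\eta<\kappa/C$.
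\end{proof}

\subsection{Dependence on the Amplitude}\label{sub:ae}
In low dimensions the square-root loss in Theorem~\ref{thm:dich}(iv) can be detected by volume. This leads to a statement about every polynomial system.

\begin{theorem}\label{thm:ae}
Let $n\le4$, let $(f,G)$ be an admissible polynomial system, and let $I$ be the open interval of all $\rho>0$ for which $(f,\rho G)$ is admissible. The set of $\rho\in I$ for which $(f,\rho G)$ is not hyperbolic is closed in $I$ and has measure zero.
\end{theorem}
\begin{proof}
Closedness follows from Theorem~\ref{thm:dich}(ii).

\emph{Step 1: closed orbits.} Let $H_\rho=\ip pf+\rho|G^\top p|$. Call $\rho$ \emph{resonant} if \eqref{eq:ham}, with $H=H_\rho$, has a periodic or stationary solution with $H_\rho=0$, $p\ne0$, and $x$ in the interior of $B\setminus\{0\}$. The tuples $(x(0),p(0),T,\rho)$ of such solutions, where $T>0$ is a period, form a real analytic subset of an open set. They therefore form a countable union of connected analytic manifolds. By Euler's identity, the action $\int_0^T(\ip p{\dot x}-H_\rho)\,dt$ vanishes on all of them. Differentiate the action along a smooth family of such solutions. The variations of $x$ and $p$ contribute nothing, by \eqref{eq:ham} and periodicity. The variation of $T$ contributes nothing, because $H_\rho=0$. What remains is $\rho'\int_0^T|G^\top p|\,dt=0$. So $\rho$ is constant on each manifold, and only countably many $\rho$ are resonant.

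The function $\rho\mapsto\vol\R(f,\rho G)$ is nonincreasing, so it has a finite derivative almost everywhere. It remains to show that it has none at a non-resonant, non-hyperbolic amplitude. Rescale $G$ so that this amplitude is one, and put $\R_\eps=\R(f,(1+\eps)G)$. We prove that
\begin{equation}\label{eq:infty}
\vol(\R\setminus\R_\eps)/\eps\to\infty\qquad\text{as }\eps\downarrow0 .
\end{equation}
Let $x$ be a complete boundary trajectory satisfying \eqref{eq:E}. Note that $H=\ip p{\dot x}=0$ along every complete boundary trajectory, by \eqref{eq:whit}.

\emph{Step 2: from depth to volume.} Suppose that $x(t+1)-s\nu(t+1)\notin\R_\eps$ for some $s\in[\sigma,c]$. Choose a constant $\gamma>0$ with $|p(t+1)|\ge3\gamma|p(t)|$ for all $t$, and consider the vectors $\xi$ with
\[
-\gamma\sigma\le\ip{\nu(t)}\xi\le-\gamma\sigma/2,\qquad|\xi|\le c\sqrt\sigma .
\]
For small $c$, Lemma~\ref{lem:balls}(b) gives $x(t)+\xi\in\R$, and Lemma~\ref{lem:steer}(c) with $\zeta=-s\nu(t+1)$ gives $x(t)+\xi\notin\R_\eps$. For small $\sigma$ these points fill a volume of at least $c\sigma^{(n+1)/2}$ inside $B(x(t),\sqrt\sigma)$.

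Suppose that the hypothesis holds for all $t$ in a compact interval $J$, and that the arc $x(J)$ has diameter $l$. The arc contains at least $l/(3\sqrt\sigma)$ points that are more than $2\sqrt\sigma$ apart. So the part of $\R\setminus\R_\eps$ within $\sqrt\sigma$ of the arc has volume at least
\begin{equation}\label{eq:tube}
c\,l\,\sigma^{n/2}\ge c\,l\,\sigma^2 .
\end{equation}
This is the only place where $n\le4$ is used.

\emph{Step 3: the case $E(t)\to0$.} The curve $x$ is not constant on $[0,\infty)$, since otherwise it would carry a point mass with $a<0$, contrary to Lemma~\ref{lem:meas}(a). Fix $J\subset[0,\infty)$ with $l>0$. Given $K$, choose $t_K$ such that $2KE(t)\le c_1$ for $t\ge t_K$, and put
\[
s(t)=K\sqrt\eps\,E(t)\big(1+C_1K\sqrt\eps\min(t,t_K)\big).
\]
For small $\eps$, the curve $x-s\nu$ is a trajectory of $(f,(1+\eps)G)$, by \eqref{eq:slow} before $t_K$ and by \eqref{eq:root} afterwards. It never enters $B_r$, so it lies outside $\R_\eps$. Now \eqref{eq:tube}, with $\sigma=K\sqrt\eps\min_{t\in J}E(t+1)$, gives $\vol(\R\setminus\R_\eps)\ge cK^2\eps$. Here $c$ is independent of $K$, and \eqref{eq:infty} follows.

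\emph{Step 4: the case $\limsup E(t)>0$.} We first show that $x$ is injective. If $x(t)=x(t+T)$ with $T>0$, then $(x,\nu)$ is periodic, because $\nu$ is a function of $x$ on $\Sigma$. Each period multiplies $E$ by the same factor. This factor is one, since $E\le1$ and $E\not\to0$. So $(x,p)$ is periodic, which non-resonance excludes.

Choose $t_i\to\infty$ such that $(x,p)(t_i+\cdot)$ converges locally uniformly. The limit $(x^*,p^*)$ is a complete boundary trajectory with its covector, and $|p^*(t)|\ge|p(0)|$ for all real $t$. If $x^*$ were constant, then $p^*(t)=e^{-at}p^*(0)$ with constant $a$. The lower bound would force $a=0$, which non-resonance also excludes. So $x^*$ is nonconstant on some interval $[-T,T]$.

After passing to a subsequence, the arcs $x([t_i-T,t_i+T])$ are pairwise disjoint, their diameters are at least some $l>0$, and $E(t+1)\ge c$ on these intervals. Apply \eqref{eq:root} with $s=c_1\sqrt\eps\,E$, and then \eqref{eq:tube} with $\sigma=c\sqrt\eps$ to the first $K$ arcs. For small $\eps$ their $\sqrt\sigma$-neighborhoods are disjoint, so $\vol(\R\setminus\R_\eps)\ge cK\eps$. Since $K$ is arbitrary, \eqref{eq:infty} follows again.
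\end{proof}

\subsection{Analysis of the Semi-definite Program}\label{sub:sdp}
Let $S$ be polynomial. Following \cite{Xue}, fix $\alpha,\delta>0$ and a positive definite polynomial $q$ with $\X_\infty=\{q<\alpha\}\subset\R$. A polynomial $u$ is a \emph{feasible solution of order $k$} if each of the inequalities
\begin{equation}\label{eq:sos}
\begin{aligned}
-\ip{\nabla u}{f+Gd}-\delta q(1-u)&\ge0&&\text{on }\{x\in B,\ q\ge\alpha,\ |d|^2\le1\},\\
u-1&\ge0&&\text{on }\{x\in B,\ h_j\ge1\},\\
u-h_j&\ge0&&\text{on }\{x\in B,\ q\ge\alpha,\ h_1\le1,\dots,h_J\le1\}
\end{aligned}
\end{equation}
has a certificate of degree at most $k$, for $j=1,\dots,J$. A certificate for $P\ge0$ on $\{g_1\ge0,\dots,g_l\ge0\}$ is an identity $P=s_0+\sum_is_ig_i$ with sums of squares $s_i$. These are the constraints of the program in \cite[Section 3.2]{Xue}, where it is proved that they imply $\{x\in B\mid u(x)<1\}\subset\R$.

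We use the following effective form of Putinar's theorem, due to Baldi and Mourrain \cite{BM}. Let $K=\{g_1\ge0,\dots,g_l\ge0\}\subset\mathbb{R}^N$ be nonempty, with $N\ge2$, and suppose that $M^2-|z|^2$ has a certificate for some $M$. Then every nonconstant polynomial $P$ that is positive on $K$ has a certificate of degree at most
\begin{equation}\label{eq:bm}
C\Big(\deg P\cdot\max_{[-M,M]^N}|P|\big/\min_KP\Big)^{C},
\end{equation}
where $C$ depends only on $M$ and the $g_i$. (If $K$ is empty, then $-1$ has a certificate, and every $P$ has one of degree $2\deg P+C$.) Combining such a bound with polynomial approximation is the method of \cite{KHJ}. The smoothing step below is Krylov's shaking argument \cite{Kr}.

\begin{theorem}\label{thm:sdp}
Let $S$ be an admissible hyperbolic polynomial system. There are $C,\theta>0$ such that, for every large $k$, \eqref{eq:sos} has a feasible solution $u_k$ of order $k$ whose set $\R_k=\{x\in B\mid u_k(x)<1\}$ satisfies
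\[
\{\dA\ge Ck^{-\theta}\}\subset\R_k\subset\R,\qquad\vol(\R\setminus\R_k)\le Ck^{-\theta}.
\]
\end{theorem}
\begin{proof}
Take $r$ with $B_{2r}\subset\X_\infty$. Let $L\ge1$ be a Lipschitz constant of $f+Gd$ on $B$ for all $d\in D$. Let $\eps$ be small and put $\sigma=\eps/L$.

Let $T(x)$ be the supremum of the durations of the $\eps$-trajectories from $x$ that avoid $B_r$, with $T=0$ on $B_r$. Set $T(x)=\infty$ instead if $x$, or one of these trajectories, meets $\{\dX\le2\sigma\}$. By compactness of the set of $\eps$-trajectories, $T$ is upper semicontinuous and hence measurable. Put $\Lambda=\delta\max_Bq$ and $W_0=e^{-\Lambda T}$. By concatenation, $W_0(z(t))\ge e^{\Lambda t}W_0(z(0))$ along every $\eps$-trajectory that avoids $B_r$.

Let $W$ be the convolution of $W_0$ with a standard mollifier supported in $B_\sigma$. Then $0\le W\le1$, and $W=0$ on $\{\dX\le\sigma\}$. Let $x(\cdot)$ be a trajectory with constant input that starts in $\X\setminus\X_\infty$. For $|y|<\sigma$ and short times, $x(\cdot)-y$ is an $\eps$-trajectory that avoids $B_r$. Averaging over $y$ and differentiating at $t=0$ gives
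\[
\ip{\nabla W}{f+Gd}\ge\Lambda W\ge\delta qW\qquad\text{on }(B\setminus\X_\infty)\times D;
\]
outside $\X$ all three terms vanish. By Theorem~\ref{thm:dich}(i), there are constants $C$ and $b$ such that $W\ge\eps^b$ on $\{\dA\ge C\eps\}$.

With the constant $c$ of \eqref{eq:reg}, put $u_0=1-c\sigma(W-\eps^b/2)$. We have $c\sigma W\le1-h_j$ on the third set in \eqref{eq:sos}. It follows that $u_0$ satisfies every inequality in \eqref{eq:sos} with margin $c'\eps^{b+1}$, and that $u_0\le1-c'\eps^{b+1}$ on $\{\dA\ge C\eps\}$, for some $c'>0$. Also $\|u_0\|_{C^1}\le C$ and $\|u_0\|_{C^2}\le C/\eps$.

By the simultaneous Jackson theorem \cite{BBL}, on any fixed cube there is a polynomial $u$ of degree $N$ with $\|u-u_0\|_{C^1}\le C/(N\eps)$. For $N=\lceil C\eps^{-b-2}\rceil$, this polynomial retains half of each margin. By \eqref{eq:bm} it is feasible of order at most $C\eps^{-1/\theta}$, for some $\theta>0$. Choosing $\eps=Ck^{-\theta}$ gives the inclusions, and Lemma~\ref{lem:shell}(a) gives the volume bound.
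\end{proof}

Like the convergence theorem of \cite{Xue}, Theorem~\ref{thm:sdp} concerns feasible solutions. It makes no claim about the minimizers of a particular objective.

\section{Examples and Discussions}\label{sec:ex}
The following example shows that both cases of Theorem~\ref{thm:dich} occur, and that the exponents in (iii) and (iv) cannot be improved.

\begin{example}
Let $\X=\{|x|^2/2<1\}$, and let $N$ be any polynomial vector field with $\ip x{N(x)}=0$, such as an energy-conserving quadratic term. For $0<\rho<2$ and $\Delta$ as in Remark~\ref{rem:model}, consider
\[
\dot x=-\big(1+(1-|x|^2)^2\big)x+N(x)+\rho\Delta(t)x .
\]
The largest possible radial velocity is $|x|\big(\rho-1-(1-|x|^2)^2\big)$.

For $\rho<1$ we have $\R=\X$. There are no boundary trajectories, and the system is hyperbolic. For $1\le\rho<2$ we have $\R=\{|x|^2<s\}$ with $s=1-\sqrt{\rho-1}$. The boundary trajectories solve $\dot x=N(x)$ on the bounding sphere, and $a=4s(1-s)$.

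The system is therefore hyperbolic exactly when $\rho\neq1$. At $\rho=1$ the domain jumps, the worst-case convergence time from depth $\sigma$ has order $1/\sigma$, and raising the amplitude by $\eps$ removes a layer whose width has order $\sqrt\eps$. For $\rho>1$ the domain is Lipschitz stable however complicated or fast the flow of $N$ is. Unlike normal hyperbolicity, our condition does not compare the normal rate with the rates along the boundary.
\end{example}

For the purpose of inner approximation, the rank condition can be arranged at an arbitrarily small loss. Let a polynomial system of the form \eqref{eq:sys} satisfy only condition (1) of Assumption~\ref{ass}; the unperturbed case $G=0$ is included. Append to $G$ the columns that represent $\kappa\Delta x$, and multiply the result by $1+\kappa$. For small $\kappa$ the new system is admissible, and Theorem~\ref{thm:dense} makes it hyperbolic with a multiplier $g\ge1/(1+\kappa)$ close to one. Its velocity sets contain the original ones, so its domain lies in $\R$. By Lemma~\ref{lem:basic}(a) and (c), this domain contains any prescribed compact subset of $\R$ when $\kappa$ is small.

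This construction adds perturbation channels. We have not proved density within a class of rank-deficient or box-shaped perturbations, since our arguments use the smoothness and strict convexity of $F(x)$. For $n\ge5$ we have not proved density at fixed degree or in topologies finer than $C^2$. The obstacle is that the function $\varphi$ in the proof of Theorem~\ref{thm:dense} is only known to be $C^{1,1}$.

\section{Conclusion}\label{sec:con}
For systems with a uniformly exponentially stable equilibrium, regular state constraints and full-rank ellipsoidal perturbations, the maximal robust domain of attraction is Lipschitz stable exactly when its boundary is hyperbolic. We showed that this property is $C^1$-open and $C^2$-dense among such polynomial systems in every dimension, and that it holds at almost every admissible amplitude in dimension at most four. For hyperbolic systems, the semi-definite program of \cite{Xue} has feasible solutions that approach the boundary at a polynomial rate. Density at fixed degree in higher dimensions, and density for a single scalar perturbation, remain to be settled.

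\end{document}
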